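# Conformal Intervals for Generalizing from a Randomized Trial without the New Patient's Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal prediction carries prediction intervals from a trial to a target population, but it uses the new patient's own inverse probability weight. That weight is unavailable when the covariates driving trial participation are not recorded at prediction time. For this reason, Rodriguez, Lehmann and Diaz-Ordaz (2026) exclude their restricted-covariate setting from conformal inference.

We show that the weight is not needed. In a nested trial with known participation probabilities, we replace each participant by a geometric number of copies and average the resulting conformal p-value. This rule has finite-sample coverage for every population, with no bound or moment condition on the weights. It reduces to split conformal prediction when every unit is observed, and it over-covers by $O(1/n)$ when the weights happen to be bounded. Lower bounds show that it is asymptotically efficient and that, up to constants, it returns an infinite interval as rarely as possible.

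We also find the exact cost of the missing weight. Obtaining a finite interval with probability $1-\delta$ at miscoverage level $\alpha$ requires a cohort of order $\alpha^{-2}$, instead of $\alpha^{-1}$, and we give the constant. An auxiliary covariate sample restores the order $\alpha^{-1}$ once its size passes the sharp threshold $(1-\delta)/(e\alpha)$.

## 1 Introduction

Trial participants often differ from the patients who will later be treated. Prediction intervals for potential outcomes and individual treatment effects (ITEs) can be corrected for this by weighted conformal prediction (Tibshirani et al., 2019; Lei and Candès, 2021). The correction places the new patient's weight, called the *test weight*, on an infinite score. This protects patients of a kind that the trial rarely enrolls.

Rodriguez et al. (2026) apply this method to a trial nested in a cohort. They also study a restricted setting in which the selection covariates $X_S$ are recorded only in the trial and in an auxiliary sample. Their point estimators extend to that setting. Their intervals do not, because the test weight depends on $X_S$. We ask whether finite-sample coverage is possible there, what it costs, and how much the auxiliary sample helps.

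Several partial answers exist. Barnatchez et al. (2026) obtain asymptotic coverage when covariates are missing at prediction time, the situation that Coston et al. (2020) call runtime confounding. If an upper bound on the weights is known, it can replace the test weight or be used for rejection sampling (Park et al., 2022). However, a logistic selection model with unbounded covariates has no such bound. Pournaderi (2026) gives training-conditional guarantees for the threshold that omits the test weight, but that threshold is not valid uniformly over populations (Section 3.1). Off-policy confidence bands allow unbounded weights (Waudby-Smith et al., 2024), and inverting them gives valid intervals with excess coverage of order at least $n^{-1/2}$. The optimality theory of Li (2026) concerns rules that see the test covariates. We know of no earlier rule that ignores the test weight, is valid for arbitrary weights, and keeps the $O(1/n)$ accuracy of conformal prediction.

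Here we construct such a rule. The closest mathematical work is Gaffke's (2005) test for the mean of nonnegative variables, whose validity was recently proved by Vlassis and Thomas (2026). We borrow their device of inserting one unit at a time into a chain of subsets. Prediction requires a version in which the number of units is random and tied to their order. We prove this version from scratch, as an exact identity in distribution, so that it bounds coverage from both sides.

Section 2 gives the setting and Section 3 introduces the rule. Section 4 establishes its optimality. Section 5 treats auxiliary samples and non-nested designs. Section 6 evaluates the sample size formulas for the design of the Coronary Artery Surgery Study, and Section 7 concludes. All proofs are in the Web Appendices.

## 2 Prediction targets and assumptions

### 2.1 Set-up and notation

Let $S$ indicate trial participation, $A$ the treatment and $Y^a$ the potential outcomes. The covariates $X$ comprise effect modifiers $X_\tau$, selection covariates $X_S$ and trial-only covariates $X_P$. Write $\omega(X_S)$ for the participation probability and $\pi_a(X_S)$ for the probability of assignment to arm $a$. Fix an arm and define
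$$
I=\mathbb I(S=1,A=a),\qquad \rho=\omega(X_S)\pi_a(X_S),\qquad W=I/\rho .
$$
A unit with $I=1$ is *included*. Let $R$ be a score, such as $|Y^a-\widehat m_a(X_\tau)|$. All fitted functions come from a separate fold and are treated as fixed.

The calibration cohort consists of units $1,\dots,n$, whether or not they participate. Unit $n+1$ is the new patient. All units are i.i.d. We observe the records $O_i=(I_i,I_i\rho_i,I_iR_i)$ for $i\le n$. We may also observe $\rho'_1,\dots,\rho'_m$ for $m$ independent auxiliary units from the same population. Until Section 5, $m=0$.

Let $P$ be the population law of $(\rho,R)$ and let $F$ be the distribution function of $R$, with $F(\infty)=1$.

### 2.2 Valid rules

**Assumption 1.**

(a) **Exchangeability in distribution.** $\mathbb P(I=1\mid X,Y^a)=\rho$.

(b) **Positivity.** $\rho>0$ almost surely.

Part (a) is the usual condition for weighted conformal prediction. It is stronger than the mean exchangeability that identifies conditional average effects.

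**Definition 1.** A *rule* is a possibly randomized map from the observed data to a threshold $T\in[-\infty,\infty]$. It is *valid* at level $\alpha\in(0,1)$ if $\mathbb P(R_{n+1}>T)\le\alpha$ for every law $P$ on $(0,1]\times\mathbb R$.

With the score above, the prediction interval is $\widehat m_a(X_\tau)\pm T$.

*Remark.* Valid rules give ITE intervals that depend on $X_\tau$ alone. Use the scores $R^a=|Y^a-\widehat m_a(X_\tau)-\widehat g(X)|$, with one function $\widehat g$ for both arms, and let $T_a$ be valid at level $\alpha/2$. By the triangle inequality and the union bound,
$$
\widehat m_1(X_\tau)-\widehat m_0(X_\tau)\pm(T_0+T_1)
$$
covers $Y^1-Y^0$ with probability at least $1-\alpha$. The offset $\widehat g$ cancels, as in Fava (2024), so it may use $X_S$ and $X_P$.

## 3 Calibrating without the Test Weight

### 3.1 Plug-in thresholds

Define
$$
T_\gamma(w)=\inf\Big\{t:\ \sum_{i\le n}W_i\,\mathbb I(R_i\le t)\ge(1-\gamma)\Big(w+\sum_{i\le n}W_i\Big)\Big\}.
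$$
Given the indicators $I_i$, the included pairs are i.i.d., and the density of $P$ with respect to their law is proportional to $1/\rho$. Corollary 1 of Tibshirani et al. (2019) therefore gives
$$
\mathbb P\{R_{n+1}>T_\gamma(1/\rho_{n+1})\}\le\gamma. \tag{1}
$$

Two natural ways of avoiding $\rho_{n+1}$ fail. The first is to use $T_\alpha(0)$. Its coverage can be arbitrarily close to zero, since most of the population may have large scores and negligible $\rho$.

The second uses the known cohort size. If all scores were observed, the conformal p-value of a candidate score $r$ would be $1-\#\{i\le n:R_i<r\}/(n+1)$. One could replace the count by its Horvitz–Thompson estimate $\sum_iW_i\mathbb I(R_i<r)$. When $\rho\equiv1/(n+1)$, however, the resulting threshold is the smallest included score. Its miscoverage tends to $1/e$, whatever the value of $\alpha$.

### 3.2 The geometric rule

The second approach can be repaired by imputing a distribution for the count. Given the data, let the $G_i$ be independent with
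$$
\mathbb P(G_i=k)=\rho_i(1-\rho_i)^{k-1},\qquad k=1,2,\dots,
$$
and write $\mathbb E_G$ for expectation over these variables. One can think of $G_i$ as the number of cohort members that participant $i$ represents. Define
$$
p(r)=\mathbb E_G\Big(1-\frac1{n+1}\sum_{i\le n}I_i\,G_i\,\mathbb I(R_i<r)\Big)_+,
\qquad
T_{\rm geo}=\sup\{r:p(r)>\alpha\}. \tag{2}
$$
For real $r$, we have $r\le T_{\rm geo}$ if and only if $p(r)>\alpha$.

The rule is not randomized and has no tuning parameter. To compute it, sort the included units by score. The mass function $f_j$ of the sum of the first $j$ geometric variables satisfies
$$
f_j(t)=(1-\rho_j)f_j(t-1)+\rho_jf_{j-1}(t-1),
$$
and only $t\le n$ is needed. This takes $O(n)$ operations per included unit.

**Theorem 1 (Coverage of the geometric rule).** *Under Assumption 1, the following hold.*

*(a) For every $n$, $\alpha$ and $P$, $\ \mathbb P(R_{n+1}\le T_{\rm geo})\ge1-\alpha$.*

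*(b) If $F$ is continuous, then*
$$
\mathbb P(R_{n+1}\le T_{\rm geo})\le1-\alpha+\inf_{B\ge1}\Big\{\frac B{n+1}+P(1/\rho>B)\Big\}.
$$

*(c) For every $r$, $\ p(r)\to P(R\ge r)$ in $L_1$ as $n\to\infty$.*

The proof is in Web Appendices A and B. When $\rho\equiv1$, the rule is split conformal prediction, and (a) and (b) are its classical bounds. In general, the excess in (b) tends to zero under positivity alone. It is $O(1/n)$ for bounded weights, although the rule is given no bound.

### 3.3 Estimated participation probabilities

Some knowledge of $\rho$ is necessary for informative finite-sample guarantees (Qiu et al., 2023). For the geometric rule, only errors in one direction can reduce coverage.

**Proposition 2 (Estimated probabilities).** *Compute (2) with a fixed function $\widehat\rho(X)\in(0,1]$ in place of $\rho$. Its coverage is at least $1-\alpha-\varepsilon$, where*
$$
\varepsilon=\sup_t\mathbb E\big[(\rho/\widehat\rho-1)\mathbb I(R\le t)\big]\le\mathbb E(\rho/\widehat\rho-1)_+ .
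$$
*This remains true if $\rho=\mathbb P(I=1\mid X,Y^a)$ depends on $Y^a$.*

In particular, any upper bound on the participation probabilities preserves coverage exactly. Jin et al. (2023) use a related comparison of distribution functions for sensitivity analysis.

## 4 Optimality of the Geometric Rule

The geometric rule returns $T=\infty$ when the included units fail to account for enough of the cohort. Every valid rule must sometimes do so, since a fraction of the population might have large scores and almost no chance of inclusion.

The following quantity measures how detectable such a fraction is. For $\beta\in(0,1)$, let $\theta>0$ be the unique value for which $k(\rho)=\{\rho/(\rho+\theta)\}^2$ has mean $1-\beta$. Put
$$
H(\beta)=\mathbb E\big[\rho\{1-\sqrt{k(\rho)}\}^2\big]. \tag{3}
$$
If $\mathbb E(1/\rho)<\infty$, dominated convergence gives $H(\beta)\sim\beta^2/\{4\mathbb E(1/\rho)\}$ as $\beta\to0$.

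**Theorem 3 (Probability of an infinite interval).** *Let $\alpha<1/2$ and $\bar\rho=\mathbb E\rho<1$. For every $n$ and every valid rule $T$,*
$$
\mathbb P(T_{\rm geo}=\infty)\le\exp\{2-nH(\alpha/2)\},
\qquad
\mathbb P(T=\infty)\ge\frac14\exp\Big\{-\frac{4nH(2\alpha)}{1-\bar\rho}\Big\}.
$$

Both bounds hold at each individual population, however heavy the tails of its weights. The competing rule may be designed for that population. In a balanced trial $\bar\rho\le1/2$, so the bounds differ only through universal constants, including the factors multiplying $n$ and $\alpha$.

We next consider the stability of $F(T)$, the coverage conditional on the calibration data. Call $P$ *regular* if $F$ is continuous and $\rho$ is bounded away from zero.

**Theorem 4 (Efficiency).** *Fix $\alpha$ and a regular $P$. Let $F(q)=1-\alpha$ and*
$$
v=\mathbb E\{\mathbb I(R\le q)/\rho\}-(1-\alpha)^2 .
$$

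*(a) The geometric rule satisfies $n\,\mathbb E\{F(T_{\rm geo})-(1-\alpha)\}^2\to v$.*

*(b) Any sequence of valid rules whose coverage at $P$ is $1-\alpha+o(n^{-1/2})$ satisfies*
$$
\liminf_n\, n\,\mathbb E\{F(T)-(1-\alpha)\}^2\ge v .
$$

By Theorem 1, the geometric rule belongs to the class in (b). It is therefore efficient in that class, including the constant. Both theorems are proved in Web Appendix D.

## 5 Extensions

### 5.1 An auxiliary covariate sample

The auxiliary sample contains no outcomes, but it can reveal units that the trial would miss. Fix a cutoff $B$ in advance, for instance from the training fold. The *screened rule* returns $\infty$ if some auxiliary weight $1/\rho'_j$ exceeds $B$, and returns $T_\gamma(B)$ otherwise.

**Proposition 5 (Screening).** *For every $P$, $B$ and $m\ge1$, the screened rule has miscoverage at most $\gamma+1/(em)$. If $m\ge1/\gamma$, its miscoverage is at most $\gamma$.*

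Thus $\lceil1/\alpha\rceil$ auxiliary units allow a guessed bound to replace the test weight with no adjustment to the level, even if the guess is wrong.

The next result gives the exact value of a smaller auxiliary sample. Fix $\delta\in(0,1)$ and a population $P$. Let $n^*(\alpha,m)$ be the smallest cohort size for which some valid rule is finite with probability at least $1-\delta$ under $P$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and define
$$
z=\Phi^{-1}(1-\delta),\qquad \psi(x)=x\Phi(x)+\phi(x),
$$
$$
s_\mu=\inf\Big\{s\ge0:\ \sup_{b>0}\,b\,e^{-\mu b}\,\Phi(z-bs)\le1\Big\}.
$$

**Theorem 6 (Required cohort size).** *Let $P$ be regular with $\kappa=\mathbb E(1/\rho)-1>0$. Let $\alpha\to0$ and $m\alpha\to\mu\in[0,\infty]$.*

*(a) If $\mu<(1-\delta)/e$, then $0<s_\mu<\infty$ and*
$$
n^*(\alpha,m)\sim\kappa\, s_\mu^2/\alpha^2 .
$$

*(b) If $\mu>(1-\delta)/e$, then $n^*(\alpha,m)\asymp1/\alpha$.*

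*(c) If $\alpha^2n\to\kappa s^2\in(0,\infty)$ with $s>0$, then $\mathbb P(T_{\rm geo}<\infty)\to\Phi\{\psi^{-1}(s)\}$.*

The proofs are in Web Appendix E. With the test weight available, the threshold in (1) is finite with high probability once $n$ is a large multiple of $1/\alpha$. Part (a) shows that losing this single number squares the order of the required cohort size, even at populations with good overlap.

By (c), the geometric rule needs $n\sim\kappa\psi(z)^2/\alpha^2$. Both $\psi(z)$ and $s_0=\sup_{h>0}h\Phi(z-h)$ are asymptotic to $z$ as $\delta\to0$. Without auxiliary data, the rule therefore attains the optimal constant in that limit. For fixed $\delta$, we attain the constant in (a) by a much more conservative rule, which returns the largest observed score.

### 5.2 Non-nested designs

Theorem 1 also covers ordinary covariate shift. Suppose $n$ calibration points are drawn from $P_{\rm src}$ and the test point from $P$. Suppose also that the normalized density ratio $w=dP/dP_{\rm src}$ is known at the calibration points.

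Include point $i$ with probability $\min(w_i,1)$ and set $\rho_i=1/\max(w_i,1)$. Since $\min(w,1)\,dP_{\rm src}=\rho\,dP$, the resulting records have exactly the law described in Section 2. Rule (2) is then valid under every absolutely continuous shift, without evaluating $w$ at the test point. It equals split conformal prediction when $w\equiv1$.

## 6 Illustration: the Design of the Coronary Artery Surgery Study

The study re-analysed by Rodriguez et al. (2026) has 2,099 eligible patients and 390 in each trial arm. We use only these counts and do not analyse patient data. Take $\rho\equiv390/2099$, so that $\kappa\approx4.38$. By Jensen's inequality, this is the most favourable value of $\kappa$ for that inclusion fraction. A 95% ITE interval uses $\alpha=0.025$ in each arm, and we take $\delta=0.05$.

Here $s_0^2\approx0.70$ and $\psi(z)^2\approx2.77$. Without auxiliary data, the asymptotic formulas of Theorem 6 call for about 4,900 cohort members for the best valid rule and about 19,500 for the geometric rule. Both exceed the size of the study.

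With 40 auxiliary units, the screened rule is valid at the unadjusted level. For $B=15$, it is finite whenever no auxiliary weight exceeds 15 and the included weights sum to at least 585. The expected value of that sum is the calibration cohort size. At this scale, a few dozen auxiliary records do more to keep the interval finite than several thousand further cohort members.

## 7 Discussion

Finite-sample conformal inference is possible when the selection covariates of the new patient are unobserved. The geometric rule needs only the participants' inclusion probabilities, their scores and the cohort size. Its cost is the need to verify that the participants account for nearly the whole population. A small auxiliary sample provides that verification much more cheaply.

There are three limitations. First, the geometric rule uses the scale of the weights, so systematically overestimating $\rho$ can make its intervals infinite. Second, the lower bounds concern rules based on the data of Section 2, with no known positive lower bound on $\rho$. Thresholds that exploit an association between $X_\tau$ and $\rho$ may do better. Third, the optimality results concern one arm at a time, and the union bound used for the ITE remains conservative. It would be useful to combine the guarantee of Theorem 1 with the debiasing of Barnatchez et al. (2026).

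## Web Appendix A: A Mixture Identity

We compare two ways of spending $L$ coin tosses. In the first, coins $1,\dots,L$ are each tossed once. In the second, the coins are put in some order and each is tossed until it succeeds. For a suitable random order, the set of successful coins has the same law in both.

A mass function $g$ on $\mathbb Z$ is *log-concave* if its support is an interval and $g(t)^2\ge g(t-1)g(t+1)$ for all $t$. This class is closed under convolution (Keilson and Gerber, 1971). Its members satisfy
$$
g(t+k)g(0)\le g(t)g(k),\qquad t,k\ge0. \tag{S1}
$$

Fix $\rho_1,\dots,\rho_n\in(0,1]$. Let $I_i\sim\text{Bernoulli}(\rho_i)$, $G_i\sim\text{Geometric}(\rho_i)$ and $L$ be independent. Assume that $L$ has a log-concave mass function with support $\{0,\dots,n\}$. Define
$$
\mathcal A=\{i\le L:I_i=1\},\qquad K(D)=\mathbb P\Big(\sum_{i\in D}G_i\le L\Big)\quad\text{for fixed }D\subseteq\{1,\dots,n\}.
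$$
For an ordering $\sigma$ of the units, let $\mathcal A^\sigma=\{\sigma_1,\dots,\sigma_j\}$, where $j\ge0$ is the largest index with $G_{\sigma_1}+\dots+G_{\sigma_j}\le L$.

**Lemma 1.** *There is a random ordering $\sigma$, independent of $(L,G_1,\dots,G_n)$, such that $\mathcal A^\sigma$ and $\mathcal A$ have the same law. Consequently, $\mathbb P\{K(\mathcal A)\le x\}\le x$ for all $x\ge0$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Both sets are empty when $L=0$, so throughout the induction step we replace the law of $L$ by its law given $L\ge1$.

Apply the induction hypothesis to units $2,\dots,n$ with $L-1$ tosses. It represents $\mathcal A\setminus\{1\}$ as a mixture over orderings of these units. Unit 1 belongs to $\mathcal A$ independently, with probability $\rho_1$. It suffices to treat each ordering in the mixture separately, so fix one.

Let $U_j$ be the sum of its first $j$ geometric variables, with $U_0=0$ and $U_n=\infty$. Let state $(j,1)$ denote its first $j$ units together with unit 1, and let $(j,0)$ denote those $j$ units alone. We must produce the probabilities $\rho_1u_j$ and $(1-\rho_1)u_j$ for these states, where
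$$
u_j=\mathbb P(U_j\le L-1<U_{j+1}),\qquad 0\le j\le n-1 .
$$

*Step 1: the insertion position.* For $1\le j\le n-1$, let $g_j$ be the mass function of $L-U_j$. It is log-concave, and $g_j(0)\ge\mathbb P(L=j)\mathbb P(U_j=j)>0$. With the convention $0^0=1$, put
$$
d_j=\sum_{t\ge0}(1-\rho_1)^tg_j(t),\qquad c_j=g_j(0)/d_j\in(0,1],
$$
and set $c_0=0$ and $c_n=1$.

For $1\le j\le n-2$ we have $g_{j+1}(t)=\mathbb E\,g_j(t+U_{j+1}-U_j)$. Hence (S1) gives
$$
g_{j+1}(t)/g_{j+1}(0)\le g_j(t)/g_j(0),\qquad t\ge0 .
$$
It follows that $c_0\le c_1\le\dots\le c_n$. Draw an independent $J\in\{0,\dots,n-1\}$ with $\mathbb P(J<j)=c_j$, and insert unit 1 after the first $J$ units. We now spend $L$ tosses on this enlarged ordering.

*Step 2: the other units.* For $1\le j\le n-1$, we have $\mathbb P(U_j\le L<U_j+G_1)=d_j$. The probability that at least $j$ of the other units succeed is therefore
$$
(1-c_j)\mathbb P(U_j\le L)+c_j\mathbb P(U_j+G_1\le L)
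=\mathbb P(U_j\le L)-c_jd_j=\mathbb P(U_j\le L-1).
$$
Thus, for each $0\le j\le n-1$, the states $(j,0)$ and $(j,1)$ have total probability $u_j$.

*Step 3: unit 1.* State $(j,1)$ has probability
$$
c_{j+1}\,\mathbb P(U_j+G_1\le L<U_{j+1}+G_1). \tag{S2}
$$
Suppose $j\le n-2$, and let $G=U_{j+1}-U_j$ have parameter $\lambda$. For any integer variable $Z$ independent of $G$,
$$
\mathbb P(0\le Z<G)=\sum_{t\ge0}\mathbb P(Z=t)(1-\lambda)^t=\mathbb P(Z-G=-1)/\lambda .
$$
Taking $Z=L-1-U_j$ gives $u_j=g_{j+1}(0)/\lambda$. Taking $Z=L-U_j-G_1$ shows that the probability factor in (S2) is
$$
\mathbb P(L-U_{j+1}=G_1-1)/\lambda=\rho_1d_{j+1}/\lambda .
$$
Hence (S2) equals $\rho_1u_j$.

If $j=n-1$, the event $U_{n-1}+G_1\le L$ forces $G_1=1$, because $U_{n-1}\ge n-1$ and $L\le n$. Again (S2) equals $\rho_1u_j$. This completes the induction.

*Step 4: the p-value.* Return to the original law of $L$. For a fixed ordering $\sigma$, the numbers
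$$
K_j=K(\{\sigma_1,\dots,\sigma_j\})=\mathbb P(|\mathcal A^\sigma|\ge j)
$$
are nonincreasing in $j$. If $j^*$ is the first index with $K_j\le x$, then
$$
\mathbb P\{K(\mathcal A^\sigma)\le x\}=K_{j^*}\le x. \tag{S3}
$$
If there is no such index, the probability is zero. Averaging over $\sigma$ finishes the proof. ∎

## Web Appendix B: Coverage

*Proof of Theorem 1.* (a) Sort all $n+1$ units by score, breaking ties with independent uniform variables. Let $L+1$ be the rank of the new patient. Then $L$ is uniform on $\{0,\dots,n\}$ and independent of the sorted list.

Condition on the sorted pairs $(\rho,R)$. The corresponding indicators are independent Bernoulli variables, so Lemma 1 applies to the first $n$ positions. Since $\mathbb P(L\ge t)=\{1-t/(n+1)\}_+$ for integers $t\ge0$,
$$
K(D)=\mathbb E\Big(1-\frac1{n+1}\sum_{i\in D}G_i\Big)_+ .
$$
All included units with scores strictly below $R_{n+1}$ belong to $\mathcal A$. Hence $p(R_{n+1})\ge K(\mathcal A)$, with equality when there are no ties. Lemma 1 gives $\mathbb P\{p(R_{n+1})\le\alpha\}\le\alpha$.

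(b) Keep the same conditioning, and suppose first that every $1/\rho_i$ is at most $B$. Along any ordering,
$$
K_0=1,\qquad K_{j-1}-K_j\le B/(n+1),\qquad K_n\le1/(n+1).
$$
By (S3) and the equality in law in Lemma 1,
$$
\mathbb P\{K(\mathcal A)\le x\}\ge x-B/(n+1)\qquad\text{for all }x<1. \tag{S4}
$$

In general, let $h$ of the $n$ positions have $1/\rho_i>B$. Reset $\rho_i=I_i=1$ at these positions, and call the resulting objects $K'$ and $\mathcal A'$. Deleting these positions from $\mathcal A$ can only increase $K$. Adding each one back with $G_i=1$ lowers it by at most $1/(n+1)$. Thus
$$
K(\mathcal A)\le K'(\mathcal A')+h/(n+1).
$$
Applying (S4) to $K'$ shows that the conditional miscoverage is at least $\alpha-(h+B)/(n+1)$. Finally, $\mathbb Eh\le(n+1)P(1/\rho>B)$.

(c) Unconditionally, the variables $I_iG_i\mathbb I(R_i<r)$ are i.i.d. with mean $P(R<r)$. Their average converges in $L_1$. The map $x\mapsto(1-x)_+$ is Lipschitz, and conditional expectation is an $L_1$ contraction. ∎

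*Proof of Proposition 2.* We may assume $\varepsilon<\infty$. Define the finite measure
$$
\nu(D)=\mathbb E\big[(\rho/\widehat\rho)\,\mathbb I\{(\widehat\rho,R)\in D\}\big],
$$
and let $t^*=\inf\{t:\nu(R\le t)\ge1\}$, which may be $\infty$. Let $\widetilde P$ agree with $\nu$ on $\{R<t^*\}$ and put its remaining mass at the point $(1,t^*)$. For real $t$, its score distribution satisfies
$$
\widetilde F(t)=\min\{1,\nu(R\le t)\}\le F(t)+\varepsilon .
$$

Under $\widetilde P$, a unit is included with probability equal to its first coordinate. The included records with scores below $t^*$ therefore have the same law as the records $(\widehat\rho_i,R_i)$ actually supplied to the rule. For $r\le t^*$, the value $p(r)$ depends only on these records.

Theorem 1(a) uses only the order of the scores, so it applies to $\widetilde P$ even when $t^*=\infty$. It gives $\mathbb E\widetilde F(T_{\rm geo})\ge1-\alpha$, where $\widetilde F(\infty)=1$. Hence $\mathbb EF(T_{\rm geo})\ge1-\alpha-\varepsilon$. ∎

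## Web Appendix C: A Constraint on Every Valid Rule

For a function $\xi$ of one record, write $\xi(\rho,r)$ for its value at an included record and $\xi(0)$ for its value at the empty record. Let $R'_j$ be the unobserved auxiliary scores.

**Lemma 2.** *Let $\xi\le1$ be bounded, with $\mathbb E\xi(O)=0$ and $\beta=\mathbb E\xi(\rho,R)\ge0$. Define*
$$
D(t)=\mathbb E[\xi(\rho,R)\mathbb I(R\le t)],\qquad
\Lambda=\prod_{i\le n}\{1-\xi(O_i)\},\qquad
\Lambda'=\prod_{j\le m}\{1-\xi(\rho'_j,R'_j)\}.
$$
*Every valid rule satisfies*
$$
\beta\,\mathbb E[\Lambda\Lambda'\mathbb I(T<\infty)]
\le\mathbb E\big[\Lambda\Lambda'\{1-F(T)+D(T)\}\mathbb I(T<\infty)\big]\le\alpha .
$$

*Proof.* Consider the population $P'$ consisting of the measure $(1-\xi)P$ and an atom of mass $\beta$ at $(\rho_0,r_0)$. Call units from the atom *hidden*. For $t<r_0$,
$$
P'(R>t)=1-F(t)+D(t)\ge\beta .
$$

The miscoverage under $P'$ is at most $\alpha$. Restrict it to the event that $T<r_0$, no auxiliary unit is hidden and no hidden cohort member is included. On this event, the auxiliary pairs have density $\Lambda'$ relative to their law under $P$, and each included record has density $1-\xi$. The empty record has probability
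$$
1-\mathbb E[\rho\{1-\xi(\rho,R)\}]-\beta\rho_0=\mathbb P(I=0)\{1-\xi(0)\}-\beta\rho_0,
$$
where we used $\mathbb E\xi(O)=0$. Let $\rho_0\to0$ and then $r_0\to\infty$. ∎

## Web Appendix D: Optimality

*Proof of Theorem 3.* Since $\mathbb Ek=1-\beta$, definition (3) can be rewritten as
$$
H(\beta)=\mathbb E\frac{\theta\rho}{\theta+\rho}-\theta(1-\beta). \tag{S5}
$$
This gives $H(\beta)\le\theta\beta$. Also $H(\beta)\le\beta$, because $(1-\sqrt k)^2\le1-k$.

*Upper bound.* Take $\beta=\alpha/2$ and write $H=H(\beta)$. We may assume $nH\ge2$, so that $n\beta\ge2$. Let $\Sigma=\sum_{i\le n}I_iG_i$. If $T_{\rm geo}=\infty$, then $\mathbb E_G(n+1-\Sigma)_+>2\beta(n+1)$, and so
$$
\mathbb E_G\{n(1-\beta)-\Sigma\}_+>n\beta-1\ge n\beta/2 .
$$
The geometric law satisfies $\mathbb E(e^{-\theta G}\mid\rho)=\rho/(\rho+e^\theta-1)\le\rho/(\rho+\theta)$. Hence
$$
\mathbb Ee^{-\theta\Sigma}\le\exp\Big(-n\,\mathbb E\frac{\theta\rho}{\theta+\rho}\Big).
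$$
Markov's inequality, the bound $x_+\le e^{\theta x}/(e\theta)$ and (S5) now give
$$
\mathbb P(T_{\rm geo}=\infty)\le\frac{2e^{-nH}}{e\,n\beta\theta}\le\frac{2e^{-nH}}{e\,nH}\le e^{-nH}.
$$

*Lower bound.* Take $\beta=2\alpha$ and write $H=H(\beta)$. Apply Lemma 2 with
$$
\xi(\rho,r)=1-k(\rho),\qquad \xi(0)=-\mathbb E[\rho(1-k)]/(1-\bar\rho).
$$
Under the probability law with density $\Lambda$, the event $T=\infty$ then has probability at least $1/2$.

Let $f(x)=x\log x-x+1$. We have $f(x)\le(x-1)^2/2$ for $x\ge1$. We also have $f(x)\le2(1-\sqrt x)^2$ on $[0,1]$. Indeed, $2(1-y)^2-f(y^2)$ vanishes at $y=1$ and has derivative $-4f(y)\le0$.

By the Cauchy–Schwarz inequality, $\{\mathbb E\rho(1-k)\}^2\le4\bar\rho H$. The Kullback–Leibler divergence for one record is therefore
$$
\mathbb Ef\{1-\xi(O)\}\le2H+\frac{2\bar\rho H}{1-\bar\rho}=\frac{2H}{1-\bar\rho}.
$$
The data-processing inequality, applied to the event $T=\infty$, yields
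$$
\frac{2nH}{1-\bar\rho}\ge\frac12\log\frac1{\mathbb P(T=\infty)}-\log2 .
$$
Rearranging proves the claim. ∎

*Proof of Theorem 4.* Let $1/\rho\le B$ under $P$.

(a) For $t\in[0,1)$, put $\Sigma_t=\sum_iI_iG_i\mathbb I\{F(R_i)\le t\}$ and $M_t=\mathbb E_G\Sigma_t$. Then $F(T_{\rm geo})\le t$ if and only if
$$
n+1-M_t+\mathbb E_G(\Sigma_t-n-1)_+\le\alpha(n+1). \tag{S6}
$$
In particular, $F(T_{\rm geo})\le t$ implies $M_t\ge(1-\alpha)(n+1)$.

Conversely, suppose $M_t\ge(1-\alpha)(n+1)+B^2/\alpha$, and let $t'\le t$ be the first point where this holds. The jumps of $M$ are almost surely at most $B$, so $d=n+1-M_{t'}\ge\alpha n/2$ for large $n$. Since $(x-d)_+\le x^2/(4d)$ and $\operatorname{Var}_G\Sigma_{t'}\le nB^2$, the expectation in (S6) at $t'$ is at most $B^2/(2\alpha)$. Thus (S6) holds at $t'$. We have shown that
$$
\{M_t\ge(1-\alpha)(n+1)+B^2/\alpha\}\subseteq\{F(T_{\rm geo})\le t\}\subseteq\{M_t\ge(1-\alpha)(n+1)\}.
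$$

Now $M_t$ is a sum of $n$ i.i.d. variables in $[0,B]$. Their mean is $t$, and their variance tends to $v\ge\alpha(1-\alpha)$ as $t\to1-\alpha$. Taking $t=1-\alpha+x/\sqrt n$, the central limit theorem gives
$$
\sqrt n\{F(T_{\rm geo})-(1-\alpha)\}\Rightarrow N(0,v).
$$
Hoeffding's inequality, applied to the same inclusions, bounds the probability that this variable exceeds $x\ge1$ in absolute value by $2e^{-x^2/B^2}$, for all large $n$. The second moments therefore converge.

(b) Fix $\eta>0$ and let $h=\eta/\sqrt n$. Apply Lemma 2 with
$$
\xi(O)=h\{W\mathbb I(R\le q)-(1-\alpha)\}.
$$
Here $\beta=h\,\mathbb E[(1/\rho-1)\mathbb I(R\le q)]\ge0$ and $D(q)=hv$.

Put $V=F(T)-(1-\alpha)$. Since $\xi/h$ is bounded, and $V=\alpha$ when $T=\infty$, there is a constant $C$ such that
$$
|D(T)\mathbb I(T<\infty)-hv|\le Ch|V| .
$$
As $\mathbb E\Lambda=1$, Lemma 2 gives $\mathbb E(\Lambda V)\ge hv-Ch\,\mathbb E(\Lambda|V|)$. Moreover, $\mathbb E\Lambda^2=(1+h^2v)^n\le e^{\eta^2v}$.

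Take any subsequence along which $n\mathbb EV^2\to\ell<\infty$. Along it, $\mathbb E(\Lambda|V|)\to0$ by the Cauchy–Schwarz inequality, and
$$
\eta v-o(1)\le\sqrt n\,\mathbb EV+\sqrt n\,\mathbb E[(\Lambda-1)V]\le o(1)+\{\ell(e^{\eta^2v}-1)\}^{1/2}.
$$
Thus $\ell\ge\eta^2v^2/(e^{\eta^2v}-1)$. Letting $\eta\to0$ gives $\ell\ge v$. ∎

## Web Appendix E: The Auxiliary Sample

Given a cutoff $B$, call a unit *heavy* if $1/\rho>B$ and *light* otherwise.

*Proof of Proposition 5.* Let $\beta$ be the heavy fraction of the population. The threshold $T_\gamma(w)$ is nondecreasing in $w$, so (1) gives $\mathbb P\{R_{n+1}>T_\gamma(B)\}\le\beta+\gamma$. The auxiliary sample is independent of this event. The miscoverage is therefore at most $e^{-m\beta}(\beta+\gamma)$. The two claims follow from $\beta e^{-m\beta}\le1/(em)$ and $\beta+\gamma\le\gamma e^{\beta/\gamma}$. ∎

*Proof of Theorem 6.* Write $\Psi(x,s)=\sup_{b>0}be^{-\mu b}\Phi(x-bs)$. If $\mu<(1-\delta)/e$, some $b$ satisfies $be^{-\mu b}\Phi(z)>1$, so $s_\mu>0$. Also $\Psi(z,s)=O(1/s)$, so $s_\mu<\infty$.

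We use one normal approximation twice. Let $\Sigma=\sum_iI_iG_i$ and $Z_n=(n-\sum_iW_i)/\sqrt{n\kappa}$. Under $P$, the variable $W$ has mean 1 and variance $\kappa$, so $Z_n\Rightarrow N(0,1)$. Given the data, $\Sigma$ has mean $n-\sqrt{n\kappa}\,Z_n$ and variance
$$
\sum_iI_i(1-\rho_i)/\rho_i^2=n\kappa\{1+o_P(1)\}.
$$
Its summands have uniformly bounded third moments. The Berry–Esseen theorem gives
$$
\sup_x\Big|\mathbb P_G\big(\Sigma\le n-x\sqrt{n\kappa}\big)-\Phi(Z_n-x)\Big|=o_P(1). \tag{S7}
$$

*Part (a), lower bound.* Suppose that, along a subsequence, valid rules are finite with probability at least $1-\delta$ and $\alpha^2n\to\kappa s^2$, where $0\le s<\infty$. Fix $b>0$ and apply Lemma 2 with $\xi(O)=b\alpha(W-1)/\kappa$. Then $\beta=b\alpha$, so
$$
b\,\mathbb E[\Lambda\Lambda'\mathbb I(T<\infty)]\le1 .
$$
The variable $\log\Lambda'$ has mean tending to $-\mu b$ and variance $O(m\alpha^2)\to0$. A second-order expansion gives $\log\Lambda\Rightarrow N(-b^2s^2/2,\,b^2s^2)$.

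The expectation of a nonnegative variable over an event of probability at least $1-\delta$ is at least the integral of its quantile function over $(0,1-\delta)$. By Fatou's lemma,
$$
\liminf\mathbb E[\Lambda\Lambda'\mathbb I(T<\infty)]
\ge e^{-\mu b}\int_{-\infty}^ze^{bsx-b^2s^2/2}\phi(x)\,dx
=e^{-\mu b}\Phi(z-bs).
$$
As $b$ was arbitrary, $\Psi(z,s)\le1$, and hence $s\ge s_\mu$.

*Part (a), construction of a valid rule.* Fix $s>s_\mu$, and set
$$
n=\lceil\kappa s^2/\alpha^2\rceil,\qquad B=n^{1/4},\qquad \alpha'=\alpha-B/(n+1)\sim\alpha .
$$
Let $\Sigma_B$ be the sum of the $G_i$ over included light units. Let $L_\beta\sim\text{Binomial}(n,1-\beta)$ be independent, and put $p_\beta=\mathbb P(\Sigma_B\le L_\beta\mid\text{data})$. The rule returns the largest included light score if such a score exists, no auxiliary unit is heavy, and
$$
\sup_{0<\beta<1}\beta(1-\beta)^mp_\beta\le\alpha'. \tag{S8}
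$$
Otherwise it returns $\infty$.

To check validity, take any population and let $\beta$ be its heavy fraction. Suppose first that $0<\beta<1$. The light cohort members can be represented as the first $L_\beta$ terms of an independent i.i.d. sequence. The binomial law is log-concave, so Lemma 1, applied conditionally on the inclusion probabilities in that sequence, gives $\mathbb P(p_\beta\le x)\le x$. The probability that the new patient is heavy and $T<\infty$ is thus at most
$$
\beta(1-\beta)^m\,\mathbb P\Big\{p_\beta\le\frac{\alpha'}{\beta(1-\beta)^m}\Big\}\le\alpha' .
$$
If $\beta\in\{0,1\}$, this probability is zero.

A light patient can be missed only on the event $E$ that the patient is light and has a score above those of all included light cohort members. Since $\rho_{n+1}\ge1/B$ on $E$,
$$
\mathbb P(E)\le B\,\mathbb P(E,\,I_{n+1}=1)\le B/(n+1).
$$
The last step uses exchangeability: at most one of the $n+1$ units is the strict maximum among the included light units. The rule is therefore valid.

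*Part (a), probability of a finite threshold.* For positive $s$, the supremum defining $\Psi$ is attained. The function $\Psi$ is strictly decreasing in $s$, and it is continuous and increasing in $x$. Since $s>s_\mu$, we can choose $z'>z$ with $\Psi(z',s)<1$.

Under $P$ there are no heavy units once $\alpha$ is small, so $\Sigma_B=\Sigma$. Write $\beta=b\alpha$. For any fixed $b_0$, uniformly in $b\le b_0$,
$$
\operatorname{Var}L_\beta=o(n),\qquad n\beta/\sqrt{n\kappa}\to bs,\qquad (1-\beta)^m\to e^{-\mu b}.
$$
By (S7), $p_\beta=\Phi(Z_n-bs)+o_P(1)$ uniformly on this range.

For $b>b_0$ with $b_0$ large, work on the event $\{Z_n\le z'\}$. There $\Sigma-L_\beta$ has conditional mean at least $bs\sqrt{n\kappa}/2$ and conditional variance $O(n)$, uniformly in $\beta$. Chebyshev's inequality gives $bp_\beta\le C/b$, which is below $1/2$ if $b_0$ is large enough.

Hence (S8) holds on $\{Z_n\le z'\}$, apart from an event of vanishing probability. Some unit is included with probability tending to one. It follows that
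$$
\liminf\mathbb P(T<\infty)\ge\Phi(z')>1-\delta .
$$
Letting $s\downarrow s_\mu$ proves (a).

*Part (b).* Choose $\eta\in(1-\delta,1)$ with $\eta<e\mu$, and let $B$ bound $1/\rho$ under $P$. With probability $\eta$, use the screened rule with $\gamma=c\alpha$. Otherwise return $\infty$. By Proposition 5, the miscoverage at any population is at most $c\alpha+\eta/(em)$. For a sufficiently small constant $c>0$, this is eventually at most $\alpha$.

Under $P$, the screen is always passed, and $T_\gamma(B)$ is finite when $\sum_iW_i\ge B/\gamma$. For $n=\lceil2B/\gamma\rceil$, that event has probability tending to one. Hence $n^*=O(1/\alpha)$.

For the converse, alter $P$ by independently replacing each score with $r_0$, with probability $\beta=1/(n+1)$. This leaves the auxiliary data unchanged. Restrict the miscoverage to the event that the new patient is altered and no cohort member is, and let $r_0\to\infty$. This gives
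$$
\alpha\ge\beta(1-\beta)^n\,\mathbb P(T<\infty)\ge\frac{1-\delta}{e(n+1)} .
$$

*Part (c).* The geometric rule is finite if and only if $\mathbb E_G(n+1-\Sigma)_+\le\alpha(n+1)$. Integrate (S7) over $x>0$, using Chebyshev's inequality to control large $x$. This gives
$$
\frac{\mathbb E_G(n+1-\Sigma)_+}{\sqrt{n\kappa}}=\int_0^\infty\Phi(Z_n-x)\,dx+o_P(1)=\psi(Z_n)+o_P(1).
$$
Since $\alpha(n+1)/\sqrt{n\kappa}\to s$, and $\psi$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$, the claim follows. ∎
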